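# A Short Proof That Broyden-Class Methods Reproduce Preconditioned Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit a theorem of Bourhis, Cordelier, Dussault, Mouhtal and Orban. On a possibly nonconvex quadratic, and in the absence of breakdown, a Broyden-class method with exact line search follows the preconditioned conjugate-gradient method (PCG), and the ratio of their search directions obeys an explicit recurrence. We give a short, self-contained proof of the full statement. It rests on one observation: a Broyden update does not alter the action of the matrix on vectors orthogonal to the current and next search directions. The PCG recurrence can then be read off the update. The proof needs neither the orthogonality theorem for conjugate gradients, nor Krylov subspaces, nor the singularity criterion for rank-two updates.

**Key words.** Broyden class, quasi-Newton method, conjugate-gradient method, exact line search, quadratic termination

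**AMS subject classifications.** 65F10, 90C20, 90C53

## 1. Introduction

We seek a stationary point of the quadratic

$$
q(x)=\tfrac12x^TAx-b^Tx+c, \tag{1.1}
$$

where $A=A^T\in\mathbb R^{n\times n}$ may be indefinite or singular. Two classical approaches are the conjugate-gradient method of Hestenes and Stiefel [11] and the quasi-Newton methods of the Broyden class [2]. The main theorem of Bourhis et al. [1, Theorem 3.1] states that, with exact line search and barring breakdown, the two approaches visit the same points. It also gives a recurrence for the factor relating their search directions. Neither $A$ nor the updated matrices need be positive definite, and the Broyden parameter may be negative. Our purpose is to prove that theorem as directly as possible.

### Related research

For positive-definite $A$, the agreement of the iterates goes back to Myers [15] for the DFP method, and to Broyden [3] and Huang [12] for families of updates. Fletcher [7, Theorem 3.4.2] gives a textbook account. Kolda, O'Leary and Nazareth [13] give a general criterion that also covers limited-memory methods.

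Nazareth [14] shows that the BFGS and PCG directions are equal, and the proof in [1] extends his argument. It uses the orthogonality relations of PCG to obtain $H_kg_{k+1}=H_0g_{k+1}$, and then expands the update. We pass through the same identity, but reach it differently.

Forsgren and Odland [9, Proposition 3.8] obtain the proportionality factor for the direct form of the update when $A$ is positive definite and there is no preconditioner. They use the Krylov structure of conjugate gradients together with the hereditary secant property. The later treatments of Forsgren and Odland [10] and Ek and Forsgren [6] work one iteration at a time, and rely on the orthogonality of the PCG gradients. These works exploit the fact that the range of the direct update is spanned by two consecutive gradients. Our observation is the counterpart of that fact for the inverse update.

Two of our ingredients are classical. That the Broyden parameter only rescales the next direction goes back to Shanno and Kettler [16] and underlies the theorem of Dixon [5]; see also [7, §3.4]. The hereditary secant property is due to Fletcher and Powell [8] and Broyden [2]. We prove both, as Propositions 2.1 and 2.2.

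### Contributions

The theorem belongs to [1], and what we contribute is the route to it. The arguments in [1, 6, 9, 10] start from the theory of conjugate gradients and check that the quasi-Newton method conforms to it. We show that this theory can be left out.

1. We use only the definition of PCG. Its recurrence appears when a one-step formula for the Broyden direction is specialized to (1.1).
2. A single implication, (3.2) below, gives both $H_kg_{k+1}=H_0g_{k+1}$ and the nonsingularity of $H_{k+1}$. In [1], these take an inner induction and an external lemma, respectively.

The entire argument consists of Section 2 and the proof of Theorem 3.2. It invokes no outside result.

### Notation

For iterates $x_k$, we write $g_k=Ax_k-b$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k=As_k$. Broyden directions are denoted $d_k$ and PCG directions $p_k$. The relation $u\perp w$ means $u^Tw=0$. Arithmetic is exact.

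## 2. Background

### 2.1. Exact line search

As in [1], an exact line search along a direction $d$ with $d^TAd\ne0$ moves to the stationary point of $q$ on that line:

$$
s_k=\alpha_kd,\qquad \alpha_k=-\frac{g_k^Td}{d^TAd}. \tag{2.1}
$$

The step length may have either sign. We have $g_{k+1}\perp d$, and $s_k$ is unchanged if $d$ is multiplied by a nonzero scalar.

### 2.2. The Broyden class

Given $H_0=H_0^T$ and real parameters $\phi_k$, a Broyden method applies (2.1) along $d_k=-H_kg_k$ and sets

$$
H_{k+1}=H_k+\frac{s_ks_k^T}{s_k^Ty_k}-\frac{H_ky_ky_k^TH_k}{\tau_k}+\phi_k\tau_kv_kv_k^T, \tag{2.2}
$$

where

$$
\tau_k=y_k^TH_ky_k,\qquad v_k=\frac{s_k}{s_k^Ty_k}-\frac{H_ky_k}{\tau_k}.
$$

We call iteration $k$ *well defined* if $d_k^TAd_k$, $s_k^Ty_k$ and $\tau_k$ are nonzero. In that case $\alpha_k\neq0$ and $H_{k+1}$ is symmetric. The secant equation $H_{k+1}y_k=s_k$ holds because $v_k\perp y_k$.

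A vector orthogonal to $s_k$ is orthogonal to $H_ky_k$ if and only if it is orthogonal to $v_k$. Hence, by inspection of (2.2),

$$
H_{k+1}w=H_kw\quad\text{if }\ w\perp s_k,\,H_ky_k\quad\text{or if }\ w\perp s_k,\,v_k. \tag{2.3}
$$

When $H_k$ is nonsingular, the *critical value* of the parameter is defined as

$$
\phi_k^c=\frac{(s_k^Ty_k)^2}{(s_k^Ty_k)^2-\tau_k\,s_k^TH_k^{-1}s_k}. \tag{2.4}
$$

If the denominator vanishes, there is no critical value, and the condition $\phi_k\ne\phi_k^c$ is regarded as satisfied.

The first proposition describes a single iteration.

**Proposition 2.1.** *Let iteration $k$ be well defined, and set $\sigma_k=g_k^TH_kg_k$ and $\theta_k=g_{k+1}^TH_kg_{k+1}$. Then $\sigma_k\ne0$, $\tau_k=\sigma_k+\theta_k$, and*

$$
d_{k+1}=(\sigma_k+\phi_k\theta_k)\,v_k
=\frac{\sigma_k+\phi_k\theta_k}{\sigma_k+\theta_k}\Big(-H_kg_{k+1}+\frac{\theta_k}{\sigma_k}\,d_k\Big). \tag{2.5}
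$$

*If $H_k$ is nonsingular, then $\phi_k\ne\phi_k^c$ if and only if $\sigma_k+\phi_k\theta_k\ne0$.*

*Proof.* The line search gives $g_{k+1}^TH_kg_k=0$, so $y_k^Td_k=\sigma_k$ and $y_k^TH_kg_{k+1}=\theta_k$. In particular, $\alpha_k\sigma_k=s_k^Ty_k\ne0$. Since $H_ky_k=H_kg_{k+1}+d_k$, we obtain $\tau_k=\sigma_k+\theta_k$ and

$$
v_k=\frac{d_k}{\sigma_k}-\frac{H_ky_k}{\tau_k}=\frac1{\tau_k}\Big(-H_kg_{k+1}+\frac{\theta_k}{\sigma_k}\,d_k\Big).
$$

Apply (2.2) to $-g_{k+1}$, using $s_k^Tg_{k+1}=0$ and $\tau_kv_k^Tg_{k+1}=-\theta_k$:

$$
d_{k+1}=(d_k-H_ky_k)+\frac{\theta_k}{\tau_k}H_ky_k+\phi_k\theta_kv_k=\sigma_kv_k+\phi_k\theta_kv_k.
$$

Finally, $s_k^TH_k^{-1}s_k=\alpha_k^2\sigma_k$, so (2.4) reads $\phi_k^c=-\sigma_k/\theta_k$, with no critical value when $\theta_k=0$. $\square$

The second proposition says that the secant equation and the line-search condition persist at later iterations.

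**Proposition 2.2.** *Let iterations $0,\dots,k$ be well defined. Then $H_{k+1}y_i=s_i$ and $g_{k+1}\perp s_i$ for all $i\le k$.*

*Proof.* Fix $i$ and use induction on $k\ge i$. For $k=i$, the claims are the secant equation and the line-search condition. For $k>i$, the symmetry of $A$ and the induction hypothesis give

$$
y_k^Ts_i=s_k^Ty_i=-\alpha_kg_k^TH_ky_i=-\alpha_kg_k^Ts_i=0. \tag{2.6}
$$

Thus $g_{k+1}=g_k+y_k$ is orthogonal to $s_i$. Moreover, $y_i\perp s_k$ and $y_i^TH_ky_k=s_i^Ty_k=0$, so (2.3) gives $H_{k+1}y_i=H_ky_i=s_i$. $\square$

### 2.3. Preconditioned conjugate gradients

With a symmetric positive-definite preconditioner $H_0$, PCG applies (2.1) along

$$
p_0=-H_0g_0,\qquad p_{k+1}=-H_0g_{k+1}+\frac{\rho_{k+1}}{\rho_k}\,p_k,\qquad\text{where }\ \rho_k=g_k^TH_0g_k. \tag{2.7}
$$

Its iteration $k$ is *well defined* if $g_k\ne0$ and $p_k^TAp_k\ne0$. For $k\ge1$, the preceding line search gives $g_k\perp p_{k-1}$. Therefore, at every well-defined iteration,

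$$
g_k^Tp_k=-\rho_k\neq0, \tag{2.8}
$$

and the step length takes the usual form $\alpha_k^{\rm PCG}=\rho_k/p_k^TAp_k\ne0$.

## 3. Equivalence of the two methods

We compare the methods under the following assumption.

**Assumption 3.1.** Both methods start from the same $x_0$ and use the line search (2.1). One symmetric positive-definite matrix $H_0$ serves as initial Broyden matrix and as preconditioner.

The next result is [1, Theorem 3.1]. The statement there also assumes $s_k^TAs_k\ne0$, which follows from the remaining hypotheses.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $A$ be any symmetric matrix. Suppose that PCG iterations $0,\dots,j$ are well defined, and that the Broyden method satisfies*

$$
y_k^TH_ky_k\ne0\quad\text{and}\quad\phi_k\ne\phi_k^c\qquad(k=0,\dots,j).
$$

*Then Broyden iterations $0,\dots,j$ are well defined. For $k=0,\dots,j+1$, both methods generate the same $x_k$, the matrix $H_k$ is nonsingular, and $d_k=\gamma_kp_k$ with $\gamma_k\ne0$, where*

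$$
\gamma_0=1,\qquad
\gamma_{k+1}=\frac{\gamma_k\,g_k^TH_0g_k+\phi_k\,g_{k+1}^TH_0g_{k+1}}{\gamma_k\,g_k^TH_0g_k+g_{k+1}^TH_0g_{k+1}}\qquad(k=0,\dots,j). \tag{3.1}
$$

*In particular, the steps do not depend on the parameters $\phi_k$.*

*Proof.* The claims are clear at index $0$. Suppose that they hold up to index $k\le j$ and that Broyden iterations $0,\dots,k-1$ are well defined. Since $d_k=\gamma_kp_k$ with $\gamma_k\ne0$, both methods take the step $s_k=\alpha_k^{\rm PCG}p_k$ and reach the same $x_{k+1}$. As $s_k^Ty_k=s_k^TAs_k\ne0$, Broyden iteration $k$ is well defined.

For each $i\le k$, Proposition 2.1 and $\phi_i\ne\phi_i^c$ show that $v_i$ is a multiple of $d_{i+1}$. Hence (2.3) gives

$$
w\perp d_i,\,d_{i+1}\quad\Longrightarrow\quad H_{i+1}w=H_iw. \tag{3.2}
$$

We apply (3.2) twice. First, $g_{k+1}\perp d_0,\dots,d_k$ by Proposition 2.2, so taking $i=0,\dots,k-1$ gives $H_kg_{k+1}=H_0g_{k+1}$. Together with (2.8), this yields

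$$
\theta_k=\rho_{k+1},\qquad \sigma_k=-g_k^Td_k=\gamma_k\rho_k. \tag{3.3}
$$

Formula (2.5) now reads

$$
d_{k+1}=\frac{\gamma_k\rho_k+\phi_k\rho_{k+1}}{\gamma_k\rho_k+\rho_{k+1}}\Big(-H_0g_{k+1}+\frac{\rho_{k+1}}{\rho_k}\,p_k\Big)=\gamma_{k+1}p_{k+1},
$$

and $\gamma_{k+1}\ne0$ because $\phi_k\ne\phi_k^c$.

Second, suppose $H_{k+1}w=0$. By symmetry, $w$ is orthogonal to $H_{k+1}y_k=\alpha_kd_k$ and to $H_{k+1}g_{k+1}=-d_{k+1}$. Then (3.2) gives $H_kw=0$, so $w=0$. Thus $H_{k+1}$ is nonsingular, and the induction is complete. $\square$

Conjugacy and quadratic termination [1, Corollary 3.2] come with the same argument.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, the steps $s_0,\dots,s_j$ are $A$-conjugate, and $H_{j+1}y_i=s_i$ for $i\le j$. If $n$ steps are taken, that is, if $j=n-1$, then $A$ is nonsingular, $g_n=0$ and $H_n=A^{-1}$.*

*Proof.* The first two claims are (2.6) and Proposition 2.2. If $j=n-1$, let $S=[s_0\ \cdots\ s_{n-1}]$. The matrix $S^TAS$ is diagonal with nonzero diagonal entries, so $S$ and $A$ are nonsingular. Proposition 2.2 gives $S^Tg_n=0$ and $H_nAS=S$. $\square$

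We also recover the special cases in [1, Propositions 3.7 and 3.8].

**Corollary 3.4.** *Under the hypotheses of Theorem 3.2, the BFGS, DFP and SR1 methods have, respectively,*

$$
\gamma_{k+1}=1,\qquad
\gamma_{k+1}=\frac{\gamma_k\rho_k}{\gamma_k\rho_k+\rho_{k+1}},\qquad
\gamma_{k+1}=\frac{(\gamma_k-\alpha_k^{\rm PCG})\rho_k}{(\gamma_k-\alpha_k^{\rm PCG})\rho_k+\rho_{k+1}},
$$

*provided, for SR1, that its parameter $\phi_k=s_k^Ty_k/(s_k^Ty_k-\tau_k)$ exists.*

*Proof.* For the first two, put $\phi_k=1$ and $\phi_k=0$ in (3.1). For SR1, write (3.1) as

$$
\gamma_{k+1}=1+\frac{(\phi_k-1)\rho_{k+1}}{\tau_k}=1-\frac{\rho_{k+1}}{\tau_k-s_k^Ty_k},
$$

and use $\tau_k=\gamma_k\rho_k+\rho_{k+1}$ and $s_k^Ty_k=\alpha_k^{\rm PCG}\rho_k$. $\square$

## 4. Discussion

Formula (2.5) explains the theorem. Up to a scalar, the new Broyden direction is already given by a conjugate-gradient recurrence, with $H_k$ in the role of the preconditioner. On a quadratic, the earlier updates have no effect on the new gradient, so $H_k$ may be replaced by $H_0$.

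The proof in [1] imports two results: the orthogonality theorem of Hestenes and Stiefel [11, Theorem 5:1] and the singularity criterion of Dennis and Moré [4]. The first is quoted there for strictly convex $q$, so it must also be extended to indefinite $A$. Here its place is taken by the one-line computation (2.6), and the mutual orthogonality of the gradients is never needed. The singularity criterion and the inner induction of [1] are both replaced by (3.2). The expansion and refactoring of $H_{k+1}g_{k+1}$ reduces to the sum $\sigma_kv_k+\phi_k\theta_kv_k$. Compared with [9], which uses both the hereditary property and the Krylov theory of conjugate gradients, we keep only the former.

Positive definiteness of $H_0$ served only to ensure that $H_0$ is nonsingular and that $\rho_0,\dots,\rho_j$ are nonzero. Theorem 3.2 therefore holds, with the same proof, for any symmetric $H_0$ with those two properties. Neither hypothesis on the Broyden method can be dropped. If $y_k^TH_ky_k=0$, formula (2.2) is undefined. If $\phi_k=\phi_k^c$, then $\theta_k\ne0$, and (2.5) gives $d_{k+1}=0$ at a point where $g_{k+1}\ne0$.
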